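\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf A Short Proof of Logarithmic Regret for Set Membership
Estimation in Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the reward noise of a linear contextual bandit is bounded, an agent
can use set membership estimation (SME) to discard the parameters that
contradict its data and act optimistically over the rest. Xu and Li proved
that this algorithm, SME-OFU, has regret $O(d^3\log(dT))$ in dimension $d$
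over $T$ stages if the noise bound is known and tight. Their proof counts
deep cuts of minimum-volume enclosing ellipsoids. This paper gives a short,
elementary proof under the same assumptions. The volume of a slightly
relaxed membership set, multiplied by an exponential of the accumulated
prediction error, is a supermartingale, and Markov's inequality then bounds
the regret. The argument recovers the theorem of Xu and Li with its explicit
constants and improves the bound to $O(d^2\log(dT))$.
\end{abstract}

\section{Introduction}

Linear contextual bandits (LCB) model repeated decisions made with side
information. At stage $t$, an agent sees a vector $X_{t,a}\in\R^d$ for each
arm $a$, plays an arm $a_t$, and collects
\[
r_{t,a_t}=\theta_*^\top X_{t,a_t}+\eta_t,
\]
with an unknown parameter $\theta_*$ and random noise $\eta_t$. Under
optimism in the face of uncertainty (OFU), the agent keeps a set of
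plausible parameters and acts on the most favorable one. With least-squares
confidence sets, this gives regret $\tilde O(d\sqrt T)$
\cite{dani,abbasi}.

For bounded noise, set membership estimation (SME) offers another choice of
plausible set: all parameters whose residuals respect the noise bound.
Xu and Li \cite{xuli} combined the two ideas in the algorithm SME-OFU. They
proved an $O(d^3\log(dT))$ regret bound when the noise comes near both ends
of its range often enough. Their theorem needs neither a reward gap nor
persistent excitation (PE) of the contexts.

The proof in \cite{xuli}, the only one we know of, follows the
minimum-volume enclosing ellipsoid (MVEE) of a regularized membership set.
It uses the existence and the contact-point characterization of the MVEE,
computes how much the MVEE shrinks under a deep cut, and relates the number
of deep cuts to ellipsoidal widths by a Freedman-type inequality.

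\vspace{2pt}
\noindent\textbf{Our Contributions.}
We prove the theorem of \cite{xuli} without any of these tools. The idea is
to compute the probability that a \emph{single} parameter is discarded and
then integrate over parameters. If the optimistic model overestimates the
expected reward by $h$, then by convexity at least a third of the remaining
parameters mispredict it by more than $h/(4d)$. Each of them is discarded
with probability at least of order $h/d$, so the expected volume falls by a
fraction of that order. A small slack in the noise bound limits the total
decrease of the log-volume to $O(d\log(dT))$. Hence the overestimates, which
dominate the regret, sum to $O(d^2\log(dT))$.

The only outside facts we use are the scaling of volume under dilation,
Fubini's theorem, and Markov's inequality. The resulting bound is also
smaller by a factor of $d$. Sharpening the dependence on $d$ was left open
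in \cite{xuli}.

\vspace{2pt}
\noindent\textbf{Related Work.}
The model, the algorithm, and the plan of charging regret to a regularized
volume potential come from \cite{xuli}. That noise near the boundary
discards a wrong parameter is the basis of convergence results for SME under
excitation conditions \cite{bai,li2024}. Li, Shi, and Shi \cite{coreset}
study the volume of the membership set itself under PE, drawing on a
generalized Gr\"unbaum inequality.

The closest technique appears in contextual search, where the learner
chooses the position of each cut. There, Liu, Paes Leme, and Schneider
\cite{liu} use the volume of an inflated knowledge set, a bound on the volume
of a thin slab, and consistency up to a margin of order $1/T$. Our
Lemma~\ref{lm:convex} is a slab bound of this kind. It also follows from the
degree-one case of the Remez inequality of Brudnyi and Ganzburg
\cite{brudnyi}, and we include a direct proof. Bounding a volume from below
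by shrinking the initial set toward the target is classical for
cutting-plane methods \cite[Sec.~2.1]{bubeck}; see also \cite{density}.
Integrating over parameters before applying Markov's inequality is in the
spirit of the method of mixtures used in \cite{abbasi}. What we add is the
combination of these ideas into a one-step inequality for SME-OFU
(Lemma~\ref{lm:drift}).

\section{Problem Formulation}

This section recalls the setting of \cite{xuli}.

\subsection{Linear Contextual Bandit Formulation}

There are $T$ stages and a set of arms $[K]=\{1,\dots,K\}$. At stage $t$,
the contexts $X_{t,1},\dots,X_{t,K}\in\R^d$ are revealed, the agent picks
$a_t$, and it observes $r_{t,a_t}=\theta_*^\top X_{t,a_t}+\eta_t$. The
contexts may be chosen by an oblivious adversary. For positive constants
$\theta_{\max}$ and $x_{\max}$, we have
\[
\theta_*\in\Theta_0:=[-\theta_{\max},\theta_{\max}]^d,
\qquad \|X_{t,a}\|_2\le x_{\max}.
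\]
The regret of the agent is
\[
\Reg(T):=\sum_{t=1}^T\Big(\max_{a\in[K]}\theta_*^\top X_{t,a}
-\theta_*^\top X_{t,a_t}\Big).
\]

\subsection{Assumptions}

Let $\F_{t-1}$ be the $\sigma$-algebra generated by
$\eta_1,\dots,\eta_{t-1}$ and the contexts of stages $1,\dots,t$.

\begin{assumption}[Bounded Noise]\label{ass:noise}
Each $\eta_t$ is independent of $\F_{t-1}$, has mean zero, and satisfies
$|\eta_t|\le\eta_{\max}$ for a known constant $\eta_{\max}$.
\end{assumption}

\begin{assumption}[Tight Bound]\label{ass:tight}
There are $c_0,\epsilon_0>0$ such that, for all $t\ge1$ and
$\epsilon\in(0,\epsilon_0]$,
\begin{align*}
\Pb(\eta_t\ge\eta_{\max}-\epsilon)&\ge c_0\epsilon,\\
\Pb(\eta_t\le-\eta_{\max}+\epsilon)&\ge c_0\epsilon.
\end{align*}
\end{assumption}

In \cite{xuli}, both probabilities are bounded below by a function
$q(\epsilon)\ge c_0\epsilon$, which is an equivalent condition.

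\section{Algorithm \& Regret Guarantee}

\subsection{The SME-OFU Algorithm}

The algorithm of \cite{xuli} starts from $\Theta_0$. At stage $t$, it
chooses
\begin{equation}\label{eq:ofu}
(\theta_t,a_t)\in\argmax_{\theta\in\Theta_{t-1},\,a\in[K]}
\theta^\top X_{t,a},
\end{equation}
plays $a_t$, and sets
\[
\Theta_t=\{\theta\in\Theta_{t-1}:
|r_{t,a_t}-\theta^\top X_{t,a_t}|\le\eta_{\max}\}.
\]
Ties are broken by any measurable rule, so $(\theta_t,a_t)$ is
$\F_{t-1}$-measurable. By Assumption~\ref{ass:noise}, every $\Theta_t$
contains $\theta_*$.

\subsection{Regret Guarantee}

\begin{theorem}[Regret Bound]\label{thm:main}
Suppose that Assumptions~\ref{ass:noise} and~\ref{ass:tight} hold. Let
$d,T\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
SME-OFU satisfies
\begin{equation}\label{eq:main}
\begin{split}
\Reg(T)\le{}& Cd^2\log\big(1+8\theta_{\max}x_{\max}d^{3/2}T\big)\\
&+Cd\log\frac1\delta+1,
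\end{split}
\end{equation}
where $C=\frac{12}{c_0\epsilon_0}(\epsilon_0+\theta_{\max}x_{\max})$.
\end{theorem}

Before the proof in Section~\ref{sec:proof}, we compare this statement with
the original one.

\vspace{4pt}
\noindent\textbf{Relation with the Bound of Xu and Li.}
Theorem~1 of \cite{xuli} states that, for $d\ge2$ and with probability at
least $1-\delta$,
\begin{equation}\label{eq:old}
\Reg(T)\le C_1d^3\log(C_2d^{3/2}T)+C_3d\log\frac1\delta+1,
\end{equation}
where $C_1=\frac{256}{c_0\epsilon_0}(\epsilon_0+\theta_{\max}x_{\max}+1)$,
$C_2=16\theta_{\max}x_{\max}+1$, and $C_3=C_1/12$. Since $12\le 256/12$, we
have $C\le C_3\le C_1$. Since $d^{3/2}T\ge1$, we have
$1+8\theta_{\max}x_{\max}d^{3/2}T\le C_2d^{3/2}T$. Thus \eqref{eq:main}
implies \eqref{eq:old} term by term, for all values of the parameters.

\vspace{4pt}
\noindent\textbf{On the Dependence on $d$.}
Both proofs pay one factor of $d$ for the range of the log-volume and one
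for the probability of a useful observation. The third factor in
\eqref{eq:old} arises because a deep cut is only guaranteed to remove a
fraction of order $1/d$ of the volume of the MVEE. Measuring the set itself
avoids this loss, much as the center-of-gravity method saves a factor of $d$
over the ellipsoid method \cite[Ch.~2]{bubeck}. We do not claim that $d^2$
is optimal.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The proof has four steps. Its two lemmas are proved in the Appendix.
\begin{enumerate}
\item[1)] Bound the regret by prediction errors.
\item[2)] Bound the volume of a relaxed set from below.
\item[3)] Show that prediction errors shrink this volume.
\item[4)] Apply Markov's inequality.
\end{enumerate}

\vspace{4pt}
\noindent\textbf{Step 1: Reduction to prediction errors.}
Write
\[
f_t(\theta):=(\theta-\theta_*)^\top X_{t,a_t},\qquad h_t:=f_t(\theta_t).
\]
The residual of $\theta$ at stage $t$ is
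$r_{t,a_t}-\theta^\top X_{t,a_t}=\eta_t-f_t(\theta)$. On $\Theta_0$ we have
$|f_t|\le L:=2\sqrt d\,\theta_{\max}x_{\max}$. Because
$\theta_*\in\Theta_{t-1}$, the rule \eqref{eq:ofu} gives
$\max_a\theta_*^\top X_{t,a}\le\theta_t^\top X_{t,a_t}$. This yields the
usual optimism bound
\begin{equation}\label{eq:optimism}
\Reg(T)\le\sum_{t=1}^T h_t.
\end{equation}

\noindent\textbf{Step 2: A relaxed set and its volume.}
Let $\mu:=1/(4dT)$. For the analysis only, define
\[
P_t:=\{\theta\in\Theta_0:\ |\eta_s-f_s(\theta)|\le\eta_{\max}+\mu
\ \ \forall\,s\le t\}
\]
and $V_t:=\vol(P_t)/\vol(\Theta_0)$. The sets $P_t$ are compact, convex, and
decreasing in $t$. Moreover, $\Theta_t\subseteq P_t$ and $V_0=1$.

Put $\rho:=\mu/(\mu+L)$. The cube $(1-\rho)\theta_*+\rho\,\Theta_0$ lies in
$\Theta_0$, and on this cube $|f_s|\le\rho L\le\mu$ for every $s$. It
therefore lies in $P_T$, so
\begin{equation}\label{eq:floor}
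V_T\ge\rho^d=\big(1+8\theta_{\max}x_{\max}d^{3/2}T\big)^{-d}.
\end{equation}

\noindent\textbf{Step 3: Expected decrease of the volume.}
The first lemma turns one parameter with a large prediction error into many.

\begin{lemma}[Volume outside a slab]\label{lm:convex}
Let $P\subset\R^d$ be compact and convex, and let $f$ be an affine function
with $f(p)=h>0$ for some $p\in P$. Then
$A:=\{\theta\in P:|f(\theta)|>h/(4d)\}$ satisfies
$\vol(A)\ge\vol(P)/3$.
\end{lemma}

Applying Assumption~\ref{ass:tight} to each point of such a set $A$ gives
the second lemma.

\begin{lemma}[One-step contraction]\label{lm:drift}
For $1\le t\le T$,
\[
\E[V_t\mid\F_{t-1}]\le V_{t-1}\exp\Big(-\frac{h_t-1/T}{Cd}\Big).
\]
\end{lemma}

\vspace{4pt}
\noindent\textbf{Step 4: Markov's inequality.}
Since $h_t$ is bounded and $\F_{t-1}$-measurable, Lemma~\ref{lm:drift} says
that
\[
Z_t:=V_t\exp\Big(\frac1{Cd}\sum_{s=1}^t\Big(h_s-\frac1T\Big)\Big)
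\]
is a nonnegative supermartingale with $Z_0=1$. Hence $\E[Z_T]\le1$, and
$Z_T\le1/\delta$ with probability at least $1-\delta$. On this event, taking
logarithms gives
\[
\sum_{t=1}^T h_t\le Cd\log\frac1{V_T}+Cd\log\frac1\delta+1.
\]
Substituting \eqref{eq:optimism} and \eqref{eq:floor} proves
\eqref{eq:main}. \hfill$\blacksquare$

\section{Conclusion}

The logarithmic regret of SME-OFU follows from a single supermartingale
built on the volume of a relaxed membership set. This proves the theorem of
\cite{xuli} in full and lowers its leading factor from $d^3$ to $d^2$. Two
questions not settled here are 1) the optimal dependence on $d$, and 2)
whether a similar argument applies when the noise bound must be learned.

\appendix

\subsection{Proof of Lemma~\ref{lm:convex}}

Let $S:=P\setminus A$ and $\lambda:=1/(2d)$. Shrink $S$ toward $p$: for
$\theta\in S$, the point $\theta':=(1-\lambda)\theta+\lambda p$ belongs to
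$P$ by convexity, and
\[
f(\theta')\ge-(1-\lambda)\frac{h}{4d}+\frac{h}{2d}>\frac{h}{4d}.
\]
Thus $(1-\lambda)S+\lambda p\subseteq A$. Since
$(1-\lambda)^d\ge1-d\lambda=1/2$, we get $\vol(A)\ge\vol(S)/2$. Therefore
$\vol(P)=\vol(A)+\vol(S)\le3\vol(A)$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lm:drift}}

Condition on $\F_{t-1}$. This fixes $P_{t-1}$, $f_t$, and $\theta_t$, and it
leaves the law of $\eta_t$ unchanged. Set
\[
u:=\frac{h_t}{4d}-\mu=\frac{h_t-1/T}{4d}.
\]
We must show that $\E[V_t\mid\F_{t-1}]\le e^{-4u/C}V_{t-1}$. For $u\le0$
this holds because $V_t\le V_{t-1}$, so let $u>0$. As
$\theta_t\in\Theta_{t-1}\subseteq P_{t-1}$, Lemma~\ref{lm:convex} with
$p=\theta_t$ shows that
\[
A:=\{\theta\in P_{t-1}:|f_t(\theta)|>u+\mu\}
\]
has at least a third of the volume of $P_{t-1}$.

Fix $\theta\in A$. If $f_t(\theta)>u+\mu$, then $\eta_t\le-\eta_{\max}+u$
implies $\eta_t-f_t(\theta)<-\eta_{\max}-\mu$, and so $\theta\notin P_t$.
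Symmetrically, if $f_t(\theta)<-u-\mu$, then $\eta_t\ge\eta_{\max}-u$
implies $\theta\notin P_t$. In either case, Assumption~\ref{ass:tight} gives
\[
\Pb(\theta\notin P_t\mid\F_{t-1})\ge c_0\min\{u,\epsilon_0\}
\ge\frac{c_0\epsilon_0u}{\epsilon_0+u}\ge\frac{12u}{C},
\]
where the last step uses $u\le L/(4d)\le\theta_{\max}x_{\max}$.

By Fubini's theorem, the expected volume removed from $P_{t-1}$ is at least
$\frac{12u}{C}\vol(A)\ge\frac{4u}{C}\vol(P_{t-1})$. Dividing by
$\vol(\Theta_0)$, we obtain
\[
\E[V_t\mid\F_{t-1}]\le\Big(1-\frac{4u}{C}\Big)V_{t-1}
\le e^{-4u/C}V_{t-1},
\]
as required. \hfill$\blacksquare$

\end{document}
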